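# A Worst-Case to Average-Case Reduction for Hitting Set and Dominating Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum hitting set of a uniformly random hypergraph, like a minimum dominating set of the random graph $G(n,1/2)$, has logarithmic size. Exhaustive search finds it in time $n^{O(\log n)}$. We show that doing substantially better is as hard as a lattice problem in the worst case. A polynomial-time heuristic that finds the optimum with probability $n^{-1/2}$ would approximate the minimum distance of *every* lattice of rank $\ell$ within a factor of $\ell^3$ in time $2^{\tilde O(\ell^{2/3})}$. If this lattice problem needs time $2^{\ell^{1-o(1)}}$, then no such heuristic runs in time $n^{(\log n)^{1-\varepsilon}}$. The same holds for detecting a planted solution. The reduction is classical.

## 1 Introduction

Hitting set is one of Karp's NP-complete problems [18], and dominating set is its best-known special case. Many large instances are nevertheless solved routinely. Bläsius, Friedrich, Stangl, and Weyand [5] give a branch-and-bound solver that beats a modern ILP solver by an order of magnitude on most instances from applications. On random instances this lead disappears. Their reduction rules rarely apply, and the simplest lower bound does almost all of the pruning. They close by asking for the reason behind this difference. One explanation would be that the right rules for random instances have not been found yet. Another is that these instances are hard for every algorithm.

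The optimal *value* of a random instance is well understood. The domination number of a dense random graph is concentrated on two values [25], and the greedy algorithm and the LP relaxation have been analyzed for random hitting set [3]. Less is known about *finding* an optimal solution. Denat, Harutyunyan, and Paschos [9] analyze one specific branch-and-bound algorithm. Zhou [26] shows that small induced subgraphs do not determine the answer. Dreier, Lotze, and Rossmanith [10] show that an expected FPT algorithm for dominating set on random graphs would give one for all first-order properties. Their result relates two average-case problems, and it concerns algorithms that never err.

The strongest evidence for hardness on random inputs is a reduction from a worst-case problem; see the survey by Gamarnik [13]. On Erdős–Rényi graphs, such reductions are known for counting problems [6]. Lattice problems have been reduced to random numerical problems, such as $k$-SUM [8], number partitioning, and the symmetric perceptron [24]. To the best of our knowledge, none was known for finding an optimal solution of a classical graph problem on $G(n,1/2)$.

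In this paper, we give such a reduction for dominating set and hitting set. It starts from the problem of approximating the minimum distance of a lattice of rank $\ell$ within a factor of $\ell^3$. The best known algorithms for this problem take time $2^{\Theta(\ell)}$; see, e.g., [14]. If time $2^{\ell^{1-o(1)}}$ is necessary, then each of the following tasks needs time $n^{(\log n)^{1-o(1)}}$ on random instances of any constant density (Theorem 4.1 and Corollary 4.2).

- **Finding a minimum solution**, even with success probability $n^{-1/2}$. This holds for an explicit, geometrically growing sequence of instance sizes.
- **Finding a minimum-weight solution** under random weights from $[1,2]$. This holds for all sizes.
- **Detecting a planted solution** slightly smaller than the typical optimum. This also holds for all sizes.

To rule out polynomial time, a lattice lower bound of $2^{\ell^{2/3+\varepsilon}}$ suffices. The algorithms may be wrong on most inputs and need not certify anything. Thus the bounds apply to local search and other heuristics as much as to exact solvers.

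Section 2 introduces the random models and the lattice problems. Section 3 gives the reduction in four steps. The first two adapt known arguments from lattice cryptography. The main new step is the third. It turns a hidden linear relation into a planted hitting set whose distribution is statistically close to plain conditioning. Section 4 derives the running time bounds.

## 2 Basic Building Blocks

In this section we fix the notation, state the results on lattices that we use, and count the solutions of a random instance.

### 2.1 Problem Definition.

We consider two models on a set $V$ of $n$ vertices.

- **Random hypergraph.** There are $m$ edges, and each contains each vertex independently with probability $p$. A *solution* is a vertex set that intersects every edge.
- **Random graph.** Each pair of vertices is adjacent independently with probability $p$. A *solution* is a set $S$ such that every vertex outside $S$ has a neighbor in $S$. Here we set $m=n$.

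For $p=1/2$, both are uniform distributions. We fix arbitrary constants $p\in(0,1)$ and $c\ge 3$ and assume $n^{1/c}\le m\le n^c$. We write $r=1-p$ and $L=\log n$, where $\log$ is binary. All statements are meant for sufficiently large $n$ and $\ell$.

For a solution size $K$, let
$$\eta=r^K,\qquad \mu=m\eta .$$
A fixed set of $K$ vertices is a solution with probability $\rho=(1-\eta)^m$ in the hypergraph and $\rho=(1-\eta)^{n-K}$ in the graph. We call $K$ *moderate* if $1\le\mu\le L^c$. In this case $K=\Theta(L)$ and $\rho=e^{-\mu+o(1)}$.

A *candidate set* is a fixed set $V'\subseteq V$ of $n'\ge n^{1/c}$ vertices. Unless stated otherwise, $V'=V$. The expected number of solutions of size $K$ inside $V'$ is
$$E=\binom{n'}{K}\rho .$$
The size $(n,m)$ is *critical* if $n\le E\le n^2$ for some moderate $K$ and $V'=V$. A *planted instance* is obtained by choosing a uniform $K$-subset $S$ of $V'$ and conditioning the random instance on $S$ being a solution.

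Algorithms are classical and randomized, and they are stopped when they exceed their time bound. An algorithm *detects* a distribution with *advantage* $\varepsilon$ if its acceptance probability on this distribution exceeds that on the corresponding unstructured distribution by at least $\varepsilon$. We describe the reductions with real numbers. Rounding them to polynomially many bits changes the probabilities below only negligibly.

### 2.2 Lattice Problems.

Let $\Lambda\subset\mathbb R^\ell$ be a lattice of rank $\ell$, given by a basis. We write $\lambda_1$ for the length of its shortest nonzero vector and $\Lambda^*$ for its dual. Running times for lattice problems omit a factor polynomial in the input length.

- **GapSVP.** Decide whether $\lambda_1\le 1$ or $\lambda_1>\ell^3$, given that one of the two holds.
- **Bounded distance decoding (BDD).** Given a point within distance $\lambda_1/(4\ell^{5/2})$ of $\Lambda$, find the closest lattice vector.

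We use three published results.

- **(F1)** GapSVP reduces to BDD in the same rank in randomized polynomial time. This is a special case of the reduction by Lyubashevsky and Micciancio [20], which loses a factor of $O(\sqrt{\ell/\log \ell})$.
- **(F2)** For $2\le\beta\le\ell$, one can compute in time $2^{O(\beta)}$ a basis of $\Lambda^*$ whose vectors have length at most $\ell^{O(\ell/\beta)}/\lambda_1$. This is block reduction [12, 2], applied to successive projections of $\Lambda^*$, together with the transference bound $\lambda_\ell(\Lambda^*)\le \ell/\lambda_1$ [4].
- **(F3)** Given a lattice basis with vectors of length at most $R$ and a number $s\ge R\sqrt\ell$, one can sample in polynomial time a lattice vector $v$ with probability proportional to $\exp(-\|v\|^2/(2s^2))$ [7].

### 2.3 Number of Solutions.

We need to know that solutions exist once many are expected, and that critical sizes occur regularly. The first is a standard second moment calculation; compare [25].

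**Lemma 2.1.** *Let $K$ be moderate and $E\ge n$. Then $V'$ contains a solution of size $K$ with probability at least $1-L^{O(1)}/n'$.*

*Proof.* Let $Z$ be the number of these solutions. Consider two $K$-sets that share $i$ vertices. Both hit a given hyperedge with probability $1-2\eta+\eta^2r^{-i}$. In the graph, the same holds independently for each of the at least $n-2K$ vertices outside both sets. Hence both are solutions with probability at most $\rho^2R_i$, where
$$R_i=\kappa\exp\big((1+o(1))\,\mu\,(r^{K-i}-r^K)\big).$$
Here $\kappa=1$ for hypergraphs, and $\kappa=(1-\eta)^{-2K}=1+L^{O(1)}/n$ for graphs.

Two uniform $K$-subsets of $V'$ share $i$ vertices with probability at most $(K^2/n')^i$. We split $\mathbb E[Z^2]/E^2$ according to $i$.

- The term $i=0$ is at most $\kappa$.
- For $1\le i<\sqrt r K$ we have $\mu r^{K-i}=o(1)$. These terms sum to $O(K^2/n')$.
- For $\sqrt rK\le i<K$ we use $r^{K-i}\le r$ and $\mu\le K\ln n'$, which follows from $E\ge n$. Each term is at most $(n')^{-(\sqrt r-r-o(1))K}=n^{-\omega(1)}$.
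- The term $i=K$ equals $1/E\le 1/n$.

Thus $\operatorname{Var}Z\le E^2L^{O(1)}/n'$, and Chebyshev's inequality gives the claim. ∎

**Lemma 2.2.** *Consider hypergraphs with $m=\lceil n^\gamma\rceil$ for a constant $\gamma\in(1/c,c)$, or graphs, where $\gamma=1$. There are critical sizes $n_K$, one for each large $K$, with $n_{K+1}/n_K\to r^{-1/\gamma}$.*

*Proof.* Fix $K$ and let $n$ run through the interval in which $K\le\mu\le K^{5/2}$. On this interval $K$ is moderate, and
$$\ln E=\ln\tbinom nK-\mu+o(1),\qquad \ln\tbinom nK=(1+o(1))K\ln n=\Theta(K^2).$$
So $\ln E$ starts at $\Theta(K^2)$ and ends below zero. Increasing $n$ by one increases $\mu$ by $o(1)$, so it decreases $\ln E$ by at most $o(1)$. The last $n$ with $E\ge n$ is therefore critical.

This $n$ satisfies $\mu=(1+o(1))K\ln n$. That is, $n^\gamma r^K=(1+o(1))K^2\ln(1/r)/\gamma$, which gives the ratio. ∎

## 3 The Reduction

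In this section we turn an algorithm for random instances into an algorithm for BDD.

### 3.1 Intermediate Problems.

Let $\mathbb T=\mathbb R/\mathbb Z$, identified with $[0,1)$. The reduction passes through two distributions. Each has to be told apart from the uniform distribution on the same space.

- **Learning with errors, $\mathrm{LWE}(m,q,\alpha)$** [23]. Choose a uniform secret $w\in\mathbb Z_q^\ell$. Output $m$ independent samples $(t,\langle t,w\rangle/q+e)\in\mathbb Z_q^\ell\times\mathbb T$, where $t$ is uniform and $e\sim\mathcal N(0,\alpha^2)$.
- **Hidden sum, $\mathrm{SUM}(m,k,N,\tau)$.** Choose a uniform secret $s\in[N]^k$. Output a matrix $X$ over $\mathbb T$ with $m$ independent rows and with columns $X_{j,v}$ for $j\in[k]$ and $v\in[N]$. All columns except $X_{k,s_k}$ are uniform and independent. That column is chosen such that, in each row,
$$\sum_{j=1}^k X_{j,s_j}=\tfrac12+e,\qquad e\sim\mathcal N(0,\tau^2).$$

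The link to hitting set is that $k$ numbers with sum close to $1/2$ cannot all be tiny. We replace each column by a block of vertices, and we let an edge miss the block exactly if the corresponding entry is tiny. The secret blocks then form a hitting set. This is in the spirit of Feige's use of parities to satisfy clauses [11].

The mere existence of this hitting set is not enough, because a heuristic could ignore it and return another one. We show that it is distributed almost like a solution that arises by chance. A heuristic therefore cannot avoid it when there are few solutions.

### 3.2 From Lattices to Learning with Errors.

This step follows Regev [23] and Peikert [22]. We give a proof because we need a classical reduction with a small modulus and superpolynomially many samples.

**Lemma 3.1.** *For $\ell^{2/3}\le\beta\le\ell$, one can compute in time $2^{O(\beta)}$ a prime $q$ with $\ell^3\le q\le\ell^{O(\ell/\beta)}$ and the following property. Let $\ell^{-2}\le\alpha\le1$ and $m\le M\le2^{\ell/2}$. Given an algorithm that detects $\mathrm{LWE}(m,q,\alpha)$ with advantage $1/M$ in time $M$, one can solve BDD in rank $\ell$ in time $2^{O(\beta)}M^{O(1)}$.*

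*Proof.* We guess some quantities by trying all options and returning the closest lattice vector found. First, we scale the lattice such that $1\le\lambda_1\le2$. The LLL algorithm leaves $O(\ell)$ options for the scale.

By (F2), we obtain a basis $d_1,\dots,d_\ell$ of $\Lambda^*$ with lengths at most $R=\ell^{O(\ell/\beta)}$. Let $b_1,\dots,b_\ell$ be the dual basis, which generates $\Lambda$. Let $q$ be the smallest prime above $\max(2R+1,\ell^3)$, and note that $q\le 2^{O(\beta)}$.

After subtracting a lattice vector, the target $z$ satisfies $|\langle d_i,z\rangle|\le1/2$ for all $i$. Write $z=\sum_iw_ib_i+x$, where the sum is the closest lattice vector. Then $\sqrt\ell\,\|x\|\le\alpha/2$ and $|w_i|\le R+1/2$. So it suffices to find $w$ modulo $q$.

*Generating samples.* Let $\nu^2=\alpha^2-\ell\|x\|^2$, and suppose for now that $\nu$ is known. Using (F3), sample $v\in\Lambda^*$ with $s=q\sqrt\ell$. Output
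$$t=(\langle b_i,v\rangle\bmod q)_{i\le\ell},\qquad y=\langle z,v\rangle/q+\mathcal N(0,\nu^2)\bmod 1 .$$
Then $y=\langle t,w\rangle/q+e$ with $e=\langle x,v\rangle/q+\mathcal N(0,\nu^2)$. We compare $(t,e)$ with the ideal pair, in which $t$ is uniform and $e\sim\mathcal N(0,\alpha^2)$ is independent of $t$.

Let $G(u)=\exp(-2\pi^2\ell\|u\|^2)$. By Poisson summation, the Fourier coefficient of $(t,e)$ at $(a,h)\in\mathbb Z_q^\ell\times\mathbb Z$ is
$$e^{-2\pi^2\nu^2h^2}\cdot\frac{\sum_{u\in\sum_i a_ib_i+q\Lambda}G(u+hx)}{\sum_{u\in q\Lambda}G(u)} .$$
The term $u=0$ occurs only for $a=0$. Apart from the denominator, it equals the ideal coefficient $e^{-2\pi^2\alpha^2h^2}$. For the other terms, $\nu^2\ge\ell\|x\|^2+\alpha^2/2$ gives
$$\ell\|u+hx\|^2+\nu^2h^2\ \ge\ \tfrac12\ell\|u\|^2+\tfrac12\alpha^2h^2 .$$
As $\lambda_1\ge 1$, a packing argument shows that at most $(2i+3)^\ell\le5^{i\ell}$ lattice vectors have length in $[i,i+1)$, for $i\ge1$. Hence
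$$\sum_{u\in\Lambda\setminus\{0\}}e^{-\pi^2\ell\|u\|^2}\le2^{-10\ell}.$$
In particular, the denominator lies in $[1,1+2^{-10\ell}]$. Moreover, $\sum_he^{-\pi^2\alpha^2h^2}\le2/\alpha$. So the errors of all Fourier coefficients sum to at most $2^{-10\ell}\cdot4/\alpha\le2^{-9\ell}$. This bounds the total variation distance between our sample and an LWE sample with secret $w$.

We guess $\nu^2\in[3\alpha^2/4,\alpha^2]$ on a grid of spacing $\alpha^2/(100M^2)$. For the best guess, any $m$ samples are within distance $1/(20M)$ of ideal ones.

*Finding the secret.* To test whether $w_i\equiv g \pmod q$, take $m$ fresh samples. For each sample, choose a uniform $\xi\in\mathbb Z_q$, add $\xi$ to $t_i$, and add $g\xi/q$ to $y$. Then choose one uniform $w'\in\mathbb Z_q^\ell$ and add $\langle t,w'\rangle/q$ to every $y$.

Consider ideal samples. If $g\equiv w_i$, the result is $\mathrm{LWE}(m,q,\alpha)$. Otherwise, as $q$ is prime, each $y$ is a uniform multiple of $1/q$ plus $\mathcal N(0,\alpha^2)$, independently of $t$. This is within distance $\sum_{h\ne0}e^{-2\pi^2\alpha^2q^2h^2}\le2^{-9\ell}$ of uniform.

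With the actual samples, the acceptance probability for the correct $g$ thus exceeds that for any other $g$ by at least $1/(2M)$. Repeating the test $O(\ell M^2)$ times for each of the $\ell q$ pairs $(i,g)$ yields $w$ with probability $1-2^{-\ell}$. ∎

### 3.3 From Learning with Errors to Hidden Sums.

The hidden sum problem is a variant of LWE with a sparse secret. Its hardness is essentially due to Gupte, Vafa, and Vaikuntanathan [16], building on [15, 21]. The variant we need has a short proof.

**Lemma 3.2.** *Let $k\ge2$, $q\ge4$, $N^k\ge q^{2\ell}$, and $\varepsilon\ge2^{-\ell}$. An algorithm that detects $\mathrm{SUM}(m,k,N,k\alpha)$ with advantage $\varepsilon$ yields one that detects $\mathrm{LWE}(m,q,\alpha)$ with advantage $\varepsilon/(4kN)$. The additional time is polynomial in $m$, $k$, $N$, $\ell$, and $\log q$.*

*Proof.* Call an $m\times kN$ matrix $Y$ *structured* if its entry in row $i$ and column $(j,v)$ is $\langle t_i,w_{j,v}\rangle/q+\mathcal N(0,\alpha^2)$. Here the $t_i$ and the *keys* $w_{j,v}$ are uniform, and all choices are independent.

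It suffices to detect structured matrices with advantage $\varepsilon/4$. Indeed, given $m$ samples, we place their second components in a random column. We generate the earlier columns with our own keys and the same $t_i$, and we fill the later columns uniformly. This divides the advantage by $kN$.

We define two maps.

- **Map A** adds independent noise $\mathcal N(0,(k-1)\alpha^2)$ to every entry of $Y$, and it adds $1/2$ to all columns with $j=k$. Call the result $X$.
- **Map B** applies Map A and chooses a uniform $s\in[N]^k$. In each row, let $g_j$ be the noise that Map A added in column $(j,s_j)$. Map B overwrites the entry in column $(k,s_k)$ with
$$\tfrac12-\sum_{j<k}X_{j,s_j}+e,\qquad\text{where } e=\frac k{k-1}\sum_{j<k}g_j .$$

Note that $\operatorname{Var}e=k^2\alpha^2$ and $\operatorname{Cov}(e,g_j)=k\alpha^2$.

If $Y$ is uniform, Map A yields a uniform matrix that is independent of the added noise. Hence Map B yields $\mathrm{SUM}(m,k,N,k\alpha)$.

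Now let $Y$ be structured. After Map A, all entries carry independent noise $\mathcal N(0,k\alpha^2)$. In a fixed row, call this noise $e_j$ in column $(j,s_j)$, for $j<k$. The column written by Map B has key $-\sum_{j<k}w_{j,s_j}$, shift $1/2$, and noise $e_k=e-\sum_{j<k}e_j$. We have
$$\operatorname{Cov}(e_k,e_j)=k\alpha^2-k\alpha^2=0,\qquad \operatorname{Var}e_k=k^2\alpha^2-(k-1)k\alpha^2=k\alpha^2 .$$
As these variables are jointly Gaussian, the noise is again independent with the same variance. So the outputs of the two maps differ only in the distribution of the keys. Under Map B, the keys are conditioned on $\sum_jw_{j,s_j}=0$ for a uniform $s$.

For uniform keys, let $Z$ count the tuples $s$ with this property. The conditioned keys have density $Z/\mathbb EZ$ relative to uniform keys. The events counted by $Z$ are pairwise independent, so $\operatorname{Var}Z\le\mathbb EZ=N^k/q^\ell$. The two outputs thus have total variation distance at most $\frac12(\mathbb EZ)^{-1/2}\le\varepsilon/2$.

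Our test flips a fair coin. It either runs the given algorithm after Map A, or runs it after Map B and negates the answer. Its advantage is at least $\frac12(\varepsilon-\varepsilon/2)$. ∎

### 3.4 From Hidden Sums to Planted Solutions.

Fix a model, a moderate $K$, and a candidate set $V'$. Let $b$ be the least integer with $r^b\le L^{-c-5}$, and set
$$k=\lfloor K/b\rfloor=\Theta(L/\log L),\qquad N=\lfloor n^{1/(2c)}\rfloor,\qquad\tau=1/L. \tag{1}$$
Split $K=b_1+\dots+b_k$ with all $b_j\ge b$. Let $\eta_j=r^{b_j}$ and $\sigma=\sum_j\eta_j$. Then $\prod_j\eta_j=\eta$, and $\sigma\le\mu\sigma\le L^{-4}$.

> **Algorithm 1: Embed.** The input is a matrix $X\in\mathbb T^{m\times kN}$.
>
> 1. Choose, uniformly at random, disjoint *blocks* $B_{j,v}\subseteq V'$ of size $b_j$, one for each column. Let $U$ be their union.
> 2. The *constraints* are the edges of the hypergraph, or the vertices outside $U$ in the graph. Assign a different row of $X$ to each constraint.
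> 3. For each constraint and each block $B_{j,v}$, consider the corresponding entry of $X$. If it lies in $[0,\eta_j)$, connect the constraint to no vertex of the block. Otherwise, connect it to a $p$-random subset of the block, conditioned on being nonempty.
> 4. Include every remaining incidence or adjacency independently with probability $p$.

A $p$-random subset of $B_{j,v}$ is empty with probability exactly $\eta_j$. So a uniform $X$ yields exactly the random instance. For a hidden sum with secret $s$, let $S=\bigcup_jB_{j,s_j}$. This is a uniform $K$-subset of $V'$.

**Lemma 3.3.** *Let $Q$ be the joint distribution of the instance and $S$ when Algorithm 1 is run on $\mathrm{SUM}(m,k,N,\tau)$. Let $P$ be the joint distribution of a planted instance and its planted set. Then every event $\mathcal A$ satisfies*
$$Q(\mathcal A)\ge\tfrac12P(\mathcal A)^2\qquad\text{and}\qquad|P(\mathcal A)-Q(\mathcal A)|\le2L^{-2}.$$

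*Proof.* By the Cauchy–Schwarz inequality, both claims follow from
$$\sum P^2/Q\le1+5L^{-4}, \tag{2}$$
where the sum is over all outcomes. By convexity, it suffices to prove (2) for fixed blocks and fixed $s$.

Each edge of the hypergraph, or each vertex outside $S$ in the graph, has an incidence vector $x\in\{0,1\}^S$. Under both $P$ and $Q$, these vectors are independent. All other bits of the instance are independent of them and have the same distribution under $P$ and $Q$. So the sum in (2) is a product with one factor per vector.

Let $W$ be the $p$-biased product distribution on $\{0,1\}^S$. Under $P$, a vector $x\ne0$ has probability $W(x)/(1-\eta)$. For a constraint, write its probability under $Q$ as $W(x)f(x)$, and let $f_0=f(0)$.

*The zero vector is very unlikely.* The $k$ secret entries $y_1,\dots,y_k$ of a row have density $\varphi(\sum_jy_j-\frac12)$ on $\mathbb T^k$, where $\varphi$ is the density of $\mathcal N(0,\tau^2)$ modulo 1. If $y_j\in[0,\eta_j)$ for all $j$, then the sum lies in $[0,1/4]$. The argument of $\varphi$ then has distance at least $1/4$ from the integers. Therefore
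$$f_0\le Le^{-L^2/32}.$$

*The value $f_0$ determines $f$.* Let $J$ be the set of those $j$ for which $x$ is nonzero on $B_{j,s_j}$. Given $J$, the vector $x$ has the same distribution under $W$ and $Q$. So $f$ depends only on $J$. With $\theta_j=\eta_j/(1-\eta_j)$, the set $J$ has probability $\eta/\prod_{j\in J}\theta_j$ under $W$.

By inclusion–exclusion, the probability of $J$ under either distribution is
$$\sum_{I\subseteq J}(-1)^{|I|}\Pr\big[x\text{ is zero on all blocks indexed by }I\cup([k]\setminus J)\big].$$
Any $k-1$ of the $y_j$ are independent and uniform. So only the term $I=J$ differs between $Q$ and $W$, and it differs by $(-1)^{|J|}(f_0-1)\eta$. This gives
$$f(x)=1-(1-f_0)\prod_{j\in J}(-\theta_j). \tag{3}$$

*The nonzero vectors are nearly unaffected.* By (3), we have $f(x)\ge2/3$ for $x\neq0$, and
$$\sum_{x\ne0}W(x)(f(x)-1)^2\le\eta\sum_{J\ne\emptyset}\prod_{j\in J}\theta_j=\eta\Big(\prod_j\frac1{1-\eta_j}-1\Big)\le\tfrac43\eta\sigma .$$
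We now use the identity $1/f=2-f+(f-1)^2/f$ together with $\sum_{x\ne0}W(x)f(x)=1-\eta f_0$. It follows that
$$\sum_{x\ne0}\frac{W(x)}{f(x)}\le1-2\eta+\eta(f_0+2\sigma).$$
Dividing by $(1-\eta)^2$ shows that each constraint contributes a factor of at most $1+2\eta(f_0+2\sigma)$ to (2). Together, the at most $m$ constraints contribute at most
$$\exp\big(2\mu(f_0+2\sigma)\big)\le\exp\big(4L^{-4}+n^{-\omega(1)}\big).$$

In the graph, there are also the vertices in $U\setminus S$. Their vectors have distribution $W$ under $Q$, so each contributes $1/(1-\eta)$. As $|U|=KN$ and $\eta\le L^c/n$, their product is $1+n^{-\Omega(1)}$. This proves (2). ∎

For $f_0=0$ and equal block sizes, (3) gives the $(k-1)$-wise independent distribution that Kühnemann, Polak, and Rosen [19] proposed for planting orthogonal vectors and conjectured to be hard. Lemma 3.3 shows that, once each of its bits is expanded into a block of $\Theta(\log\log n)$ vertices, $m$ samples cannot tell it apart from plain conditioning.

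### 3.5 From Planted to Random Instances.

The last step is a change of measure familiar from quiet planting [17, 1].

**Lemma 3.4.** *Let $K$ be moderate. Suppose an algorithm finds, with probability at least $\delta$, a solution of size $K$ inside $V'$ in a random instance, where $E/\delta\le2^{L^2/100}$. Then one can detect $\mathrm{SUM}(m,k,N,\tau)$, with the parameters from (1), with advantage $(\delta/E)^2/4$. The additional time is $n^{O(1)}$.*

*Proof.* On a planted instance, the algorithm returns the planted set itself with probability
$$\sum_{S}\binom{n'}K^{-1}\frac{\Pr[S\text{ is a solution and is returned}]}{\rho}\ \ge\ \frac\delta E,$$
where the probabilities refer to the random instance. By Lemma 3.3, it returns $\bigcup_jB_{j,s_j}$ with probability at least $(\delta/E)^2/2$ on an embedded hidden sum.

Given $X$, we run Algorithm 1 and then the given algorithm. We accept if its output is $\bigcup_jB_{j,s'_j}$ for some $s'$, and $\sum_jX_{j,s'_j}$ lies in $(1/4,3/4)$ in every row.

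For a hidden sum, the true secret fails this check with probability at most $2me^{-L^2/32}$. For uniform $X$, some $s'$ passes it with probability at most $N^k2^{-m}$. Both errors are $o((\delta/E)^2)$. ∎

## 4 Running Time Bounds

We now combine the four steps. The notation $\tilde O$ hides factors polylogarithmic in $\ell$.

**Theorem 4.1.** *Fix one of the two random models and a constant $a\in[1,2)$. Suppose an algorithm with running time $2^{O(\log^an)}$ accomplishes one of the following tasks for infinitely many $n$.*

1. *The size is critical, and the algorithm finds a minimum solution of the random instance with probability at least $n^{-1/2}$.*
2. *The vertices have independent uniform weights in $[1,2]$, and the algorithm finds a minimum-weight solution of the random instance with probability at least $1/\log n$.*
3. *For some moderate $K$, the algorithm detects the planted instance with advantage $1/\log n$.*

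*Then there is an algorithm with running time*
$$2^{\tilde O(\ell^{2a/(a+2)})}$$
*that solves GapSVP on all lattices of infinitely many ranks $\ell$. If, for every large $x$, the task is accomplished for some $n\in[x,x^2]$, then this algorithm is correct for all large ranks.*

*Proof.* We first show that each task lets us detect hidden sums with the parameters (1), in time $2^{O(L^a)}$ and with advantage $2^{-O(L\log L)}$.

*Task 1.* Let $K$ be moderate with $n\le E\le n^2$. By Lemma 2.1, the minimum exceeds $K$ with probability at most $L^{O(1)}/n$. We pad the output with arbitrary vertices to size $K$. This gives a solution of size $K$ with probability at least $\delta=n^{-1/2}/2$. Lemma 3.4 yields advantage $n^{-5}/16$.

*Task 2.* Write $\mu_j$ and $\rho_j$ for the values of $\mu$ and $\rho$ at solution size $j$. Let $K$ be the least integer with $\mu_K\le\frac12K\ln n$. Then $K=\Theta(L)$ and $\mu_K>\frac r2(K-1)\ln n$. So there is a constant $d$ with $\mu_{K-d}\ge2K\ln n$. By the first moment, a solution of size at most $K-d$ exists only with probability $n^{-\omega(1)}$.

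Each $j$ with $K-d<j\le K$ has $\mu_j=\Theta(L^2)$ and is thus moderate. Let $n_j$ be the least integer with $\binom{n_j}j\rho_j\ge n$. Then $\ln n_j=\mu_j/j+O(\log L)$. In particular $n_K\le n^{1/2+o(1)}$, and after enlarging $c$ we have $n_j\ge n^{1/c}$.

Call the weight of a vertex minus one its *excess*. By Lemma 2.1 and Chernoff bounds, the following holds with probability $1-n^{-\Omega(1)}$ for all these $j$ with $n_j\le n$.

- The $n_j$ lightest vertices contain a solution of size $j$.
- Each of them has excess at most $2n_j/n$.
- At most $4jn_j$ vertices have excess at most $2jn_j/n$.

For $j=K$, this gives a solution of weight less than $K+1$. So the optimum has some size $j$ with $K-d<j\le K$. We claim that it lies within the $n'_j=\min(n,4jn_j)$ lightest vertices. This is trivial if $n'_j=n$. Otherwise, the total excess of the optimum is at most $2jn_j/n$ by the first two items, and the third item gives the claim.

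Given an unweighted instance, we draw the weights ourselves and assign them to the vertices in increasing order. We then relabel the vertices at random and run the algorithm. For some $j$, this finds a solution of size $j$ among the first $n'_j$ vertices with probability at least $\delta=1/(2dL)$. For this candidate set,
$$E=\binom{n'_j}{j}\rho_j\le(8j)^j\binom{n_j-1}j\rho_j\le(8j)^jn=2^{O(L\log L)} .$$
Lemma 3.4 gives the required advantage.

*Task 3.* We run the algorithm on the output of Algorithm 1. By Lemma 3.3, the advantage is at least $1/L-2/L^2$.

*Solving the lattice problem.* Given $\ell$, set
$$\beta=\lceil\ell^{2a/(a+2)}\rceil,\qquad L_0=\ell^{2/(a+2)}\log^2\ell ,$$
and let $q$ be the prime from Lemma 3.1. Suppose the task is accomplished for some $n$ with $L_0\le L\le2L_0$. By (1),
$$k\log N=\Omega(L^2/\log L)=\Omega(\ell^{4/(a+2)}\log^3\ell),\qquad\text{whereas}\qquad \ell\log q=O(\ell^{4/(a+2)}\log\ell).$$
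Thus $N^k\ge q^{2\ell}$, and Lemma 3.2 applies with $\alpha=1/(kL)\ge\ell^{-2}$. The resulting algorithm satisfies the assumptions of Lemma 3.1 with
$$M=2^{O(L^a+L\log L)}=2^{\tilde O(\beta)}\le2^{\ell/2}.$$
So it solves BDD in time $2^{\tilde O(\beta)}$.

We need not know the right values of $n$, $m$, the solution size, and $n'$. There are only $2^{O(L_0)}$ options, so we try them all and return the closest lattice vector found. By (F1), this solves GapSVP in rank $\ell$.

Finally, every large $n$ satisfies $L_0\le L\le2L_0$ for some $\ell$, and this condition says that $n\in[x,x^2]$ for $x=2^{L_0}$. Both claims follow. ∎

By Lemma 2.2, an algorithm that finds a minimum dominating set of $G(n,1/2)$ with probability $n^{-1/2}$ for all large $n$ satisfies the last condition of the theorem. The same holds for hypergraphs with $m=\lceil n^\gamma\rceil$. With $a=1$, we obtain the time $2^{\tilde O(\ell^{2/3})}$ stated in the abstract.

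Call GapSVP *$h$-hard* if no algorithm with running time $2^{\ell^h}$ solves it on all lattices of infinitely many ranks.

**Corollary 4.2.** *If GapSVP is $h$-hard for some $h>2/3$, then no polynomial-time algorithm accomplishes any of the three tasks for infinitely many $n$. If it is $h$-hard for all $h<1$, the same holds for time $n^{(\log n)^{1-\varepsilon}}$, for every $\varepsilon\in(0,1)$.*

*Proof.* Apply Theorem 4.1 with $a=1$ and $a=2-\varepsilon$, respectively. ∎

The second bound is tight up to the $\varepsilon$, as exhaustive search finds an optimal solution of a random instance in time $n^{O(\log n)}$ with high probability.

For solvers that are always correct, such as the one in [5], the bound also holds at non-critical sizes without weights. To see this, take a moderate $K$ with $\mu\ge2K\ln n$, and accept unless the solver finishes in time and reports an optimum above $K$. This test accepts every planted instance. If the solver finishes on a $2/\log n$ fraction of the random instances, the test accomplishes Task 3.

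## 5 Conclusion

We reduce a worst-case lattice problem to finding a minimum hitting set or dominating set of a uniformly random instance. If the lattice problem is hard, no choice of reduction rules, bounds, or heuristics comes close to polynomial time on dense random instances. In an asymptotic sense, this answers the half of the question in [5] that concerns random instances. It does not explain why instances from applications are easy.

Two cases remain open. For heuristics on unweighted instances, our proof needs sizes at which there are few optimal solutions. At other sizes there can be $n^{\Theta(\log n)}$ of them, and the planted one is lost among the rest. For the same reason, our proof says nothing about finding a solution with one vertex more than the optimum. It would be interesting to know whether hardness extends all the way to the solution size reached by the greedy algorithm.
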